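\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\w}{\omega}
\newcommand{\ww}{\omega^\omega}
\newcommand{\LTL}[1]{{\rm LTL}(#1)}
\newcommand{\TL}{{\rm TL}}
\newcommand{\tX}{{\tt X}}
\newcommand{\tU}{{\tt U}}
\newcommand{\tF}{{\tt F}}
\newcommand{\tG}{{\tt G}}
\newcommand{\tM}{{\tt M}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\gR}{\mathrel{\mathcal R}}
\newcommand{\gL}{\mathrel{\mathcal L}}
\newcommand{\gJ}{\mathrel{\mathcal J}}

\begin{document}
\title{Future Logics of Bounded Arity \& Ordinal Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Expressive completeness fails from $\ww$ on}
\institute{}
\maketitle

\begin{abstract}
Cachat asked in 2006 whether $\LTL{\ww}$ expresses every first-order property.
It does not, and no set of order-invariant future modalities of bounded arity,
definable or not, repairs this. For each $r$ we give a first-order sentence on
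$2^r+1$ letters that escapes all such modalities of arity $r$, over every ordinal
from $\ww$ on and over the nonnegative reals. The number of letters is optimal.
We also give a decidable characterization of the MSO-definable sets of
$\ww$-words that $\LTL{\ww}$ does express.
\end{abstract}

\section{Introduction}

\paragraph{Temporal logic for Zeno behaviors.}
A system that performs infinitely many actions in finite time, and then continues,
has executions of transfinite length. To specify such systems, Demri and
Nowak~\cite{DN} introduced the logics $\LTL{\alpha}$. Their models are words of
ordinal length $\alpha$, and their operators ``next'' and ``until'' carry ordinal
distances. As in ordinary LTL, a formula looks only at the future.

\paragraph{Expressive completeness.}
The usual yardstick for a temporal logic is first-order logic (FO). By Kamp's
theorem~\cite{Kamp}, ``until'' and ``since'' have the power of FO on all Dedekind
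complete orders, ordinals included. On $\w$-words the future operators
suffice~\cite{GPSS}. In his article on controller synthesis,
Cachat~\cite[Proposition~1]{Cachat} translated $\LTL{\ww}$ into FO and asked whether
there is a translation back.

\paragraph{Our contribution.}
We answer this question and measure the gap between the two logics.

The main result is a lower bound (Theorem~\ref{thm-arity}). Allow as a modality
\emph{any} property of the future truth values of $r$ formulas that is invariant
under order isomorphism. It need not be definable or computable, and modalities may be
nested freely. We construct an FO sentence $\Phi_r$ on $2^r+1$ letters that cannot be
expressed in this way on any ordinal $\alpha\ge\ww$, nor on $\mathbb R_{\ge0}$. On
$2^r$ letters every FO sentence is trivially a single $r$-ary modality. So in the
worst case nesting does not save even one argument. The case $r=2$ answers Cachat's
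question negatively. For finite $k$, in contrast, $\LTL{\w^k}$ expresses all of FO
(Proposition~\ref{prop-k}).

The second result determines the image of Cachat's translation
(Theorem~\ref{thm-char}). An FO-definable set of $\ww$-words is definable in
$\LTL{\ww}$ exactly when, for some $k$, no context distinguishes $v^\w v^k$ from $v^k$
for any word $v$ with $\w^k\le|v|<\ww$. Definability in $\LTL{\ww}$ is decidable, even
for sets given in monadic second-order logic (MSO).

\paragraph{Related work.}
The closest result is due to Hirshfeld and Rabinovich~\cite{HR}: over the reals, no
\emph{finite} set of future modalities expresses all future FO formulas. A finite set
has bounded arity, so Theorem~\ref{thm-arity} implies this. The extension to infinite
sets is needed here, because $\LTL{\ww}$ has infinitely many modalities, of unbounded
quantifier depth. Pardo and Rabinovich~\cite{PR} recover a finite basis on Dedekind
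complete orders by allowing a look at the arbitrarily recent past. Our sentence
$\Phi_r$ iterates such a look. Demri and Rabinovich~\cite{DR} settle the complexity of
the logic with ``until'' and ``since'' on ordinals.

On the algebraic side, Bedon~\cite{Bedon} characterized FO on countable ordinal words
by aperiodicity. Colcombet and Sreejith~\cite{CS} use identities on infinite powers of
idempotents to characterize several logics on countable words. Our induction on ideals
is modeled on the holonomy proof of the Krohn--Rhodes theorem~\cite{Eilenberg}.
Lemma~\ref{lem-ramsey} is in effect a lower bound for multiparty communication. Ramsey
theory has been used for such bounds since~\cite{CFL}, and minimal ideals of
ultrafilters are a standard tool in the Ramsey theory of words~\cite{BBH,HS}.

\paragraph{Plan of the paper.}
Section~\ref{sec-def} defines the logics. Section~\ref{sec-lower} proves the lower
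bound. Section~\ref{sec-char} describes what $\LTL{\w^k}$ and $\LTL{\ww}$ can express,
and Section~\ref{sec-ex} gives an example. The characterization is proved in the
Appendix.

\section{Logics on Transfinite Words}\label{sec-def}

For ordinal arithmetic we refer to~\cite{Ros}. Alphabets are finite. An ordinal word
is a map $w:\alpha\to\Sigma$. We write $|w|=\alpha$ for its length and $w[x,y)$ for the
factor on the positions $z$ with $x\le z<y$. A word is \emph{short} if $|w|<\ww$.
Sentences of FO and MSO use the order and one unary predicate for each letter.

\subsection{Temporal Logic}

Let $\alpha$ be closed under addition. Formulas of $\LTL{\alpha}$ are built from
letters, Boolean connectives, $\tX^\gamma$ for $\gamma<\alpha$, and $\tU^\gamma$ for
$\gamma\le\alpha$. (A letter can be read as a valuation of atomic propositions.)
At a position $x$ of a word of length $\alpha$:
\begin{itemize}
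\item $\tX^\gamma\phi$ holds if $\phi$ holds at $x+\gamma$;
\item $\phi\,\tU^\gamma\psi$ holds if, for some $\delta<\gamma$, $\psi$ holds at
$x+\delta$ and $\phi$ holds throughout $[x,x+\delta)$.
\end{itemize}
We put $\tF^\gamma\phi=\top\,\tU^\gamma\phi$ and
$\tG^\gamma\phi=\neg\tF^\gamma\neg\phi$, and we omit the superscript $\ww$. A formula
\emph{defines} the set of words in which it holds at position $0$. It
\emph{expresses} a sentence if both define the same set.

\subsection{Future Modalities}

A \emph{future modality of arity $r$} is a class $\tM$ of linear orders labeled by
$\{0,1\}^r$ that is closed under isomorphism. The formula $\tM(\phi_1,\dots,\phi_r)$
holds at $x$ if the positions $y\ge x$, each labeled by the truth values of
$\phi_1,\dots,\phi_r$ at $y$, form a member of $\tM$. This makes sense for words
indexed by any linear order.

Let $\TL_r$ be the logic with letters, Boolean connectives and \emph{all} future
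modalities of arity $r$. Smaller arities are obtained by ignoring arguments. Every
$\LTL{\alpha}$ is a fragment of $\TL_2$. Operators that measure real distances are not
invariant under isomorphism and are not covered.

\subsection{Morphisms}

These notions are not used in Section~\ref{sec-lower}. A \emph{morphism} is a
surjective monoid morphism $h$ from the countable ordinal words to a finite monoid
$M$, such that $h(v_0v_1\cdots)$ depends only on the sequence $h(v_0),h(v_1),\dots$
Thus $\w$-sequences over $M$ have a product, and in particular $s^\w$ is defined for
$s\in M$. The morphism is \emph{aperiodic} if $s^{N+1}=s^N$ for some $N$ and all $s$.

By Ramsey's theorem, a word of countable limit length has a \emph{Ramsey
factorization} $v_0v_1\cdots$, in which $h(v_1)=h(v_2)=\cdots$ is idempotent. The cuts
can be chosen in any given cofinal set of positions.

Agreement on all FO sentences of quantifier depth $n$ is an equivalence of finite index,
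compatible with concatenations of any length. The same holds for MSO~\cite{Shelah}.
Both equivalences therefore give morphisms, and the one for FO is
aperiodic~\cite[Ch.~6]{Ros}.

\section{A Lower Bound on the Arity}\label{sec-lower}

Fix $r\ge1$, and put $m=2^r+1$ and $\Gamma=\{1,\dots,m\}$. Let the time domain $T$ be
an ordinal $\ge\ww$ or $\mathbb R_{\ge0}$. We build words in which the truth value of a
future formula depends essentially on the current letter alone. An $r$-ary modality
then has to confuse two letters. Different modalities may confuse different pairs, and
we must fool all of them at once.

\subsection{The Sentence and Its Models}

\paragraph{Nested limits.}
Let $\mu=\mu_1\cdots\mu_{m^2}$ be the finite word $(1\,2\cdots m)^m$. Let
$\theta_1(x)$ say that $x$ carries $\mu_1$. Let $\theta_{i+1}(x)$ say that $x$ carries
$\mu_{i+1}$ and
\[
\exists z\,(z<x)\ \wedge\ \forall z<x\ \exists y\,(z<y<x\wedge\theta_i(y)).
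\]
Our sentence is $\Phi_r=\exists x\,\theta_{m^2}(x)$.

\paragraph{Ruler words.}
The \emph{rank} $\rk(\gamma)$ of an ordinal $0<\gamma<\ww$ is the least exponent in
its Cantor normal form. We call these ordinals \emph{ticks}. If $T=\mathbb R_{\ge0}$,
we identify $T$ with the isomorphic lexicographic order $\ww\times[0,1)$, and $\gamma$
with $(\gamma,0)$. The \emph{tail} of $T$ consists of the positions $\ge\ww$. It is
empty in the real case. The other positions form the \emph{head}.

For $f=f_0\cdots f_{n-1}\in\Gamma^*$, put $f_i=2$ for $i\ge n$. The word
$w_f:T\to\Gamma$ carries $f_{\rk(\gamma)}$ at each tick $\gamma$, and the letter $2$
elsewhere.

\begin{lemma}\label{lem-ruler}
(a) For every head position $x$ there is an order isomorphism from $\{y:y>0\}$ onto
$\{y:y>x\}$ that preserves ticks, non-ticks and ranks, and fixes the tail.

(b) The word $w_f$ satisfies $\Phi_r$ iff $\mu$ is a subsequence of $f$.
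\end{lemma}

\begin{proof}
(a) In the ordinal case use $\gamma\mapsto x+\gamma$ on the head, and note that
$\rk(x+\gamma)=\rk(\gamma)$ for $\gamma>0$. In the real case, with $x=(\delta,t)$, send
$(\gamma,s)$ to $(\delta+\gamma,s)$ for $\gamma>0$, and $(0,s)$ to $(\delta,t+(1-t)s)$.

(b) Let $x>0$ be a head position and let $z<x$ be close enough to $x$. If $x$ is a
tick, the ticks in $(z,x)$ have exactly the ranks below $\rk(x)$. Otherwise there are
no ticks in $(z,x)$. By induction on $i$, starting from $\mu_1\ne2$, it follows that
$\theta_i$ holds at a head position $x$ iff $x$ is a tick, $f_{\rk(x)}=\mu_i$, and
$\mu_1\cdots\mu_{i-1}$ is a subsequence of $f_0\cdots f_{\rk(x)-1}$. Finally
$\mu_{m^2}=m\ne2$, so $\theta_{m^2}$ can hold only at ticks of rank less than $n$.
\qed
\end{proof}

\subsection{Merging Letters}

\paragraph{Ultrafilters.}
We use the following facts about the set $\beta S$ of ultrafilters on a semigroup
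$S$~\cite[Ch.~1--4]{HS}.
\begin{itemize}
\item $\beta S$ is a semigroup extending $S$. If $A\in p$ and $B\in q$, then
$AB\in pq$. For a subsemigroup $S'$, the ultrafilters containing $S'$ form a copy of
$\beta S'$.
\item A surjective homomorphism $\pi:S\to S'$ extends to a surjective homomorphism
$\beta S\to\beta S'$, where $A\in\pi(p)$ iff $\pi^{-1}(A)\in p$.
\item $\beta S$ has a smallest two-sided ideal $K(\beta S)$. It is a union of minimal
left ideals, and also a union of minimal right ideals.
\end{itemize}
The last fact gives
\begin{equation}\label{eq-K}
p\in(\beta S)\,q\,p\quad\mbox{and}\quad p\in p\,q\,(\beta S)
\qquad\mbox{for all } p\in K(\beta S),\ q\in\beta S.
\end{equation}
Moreover a surjective homomorphism sends $K(\beta S)$ into $K(\beta S')$, because the
preimage of an ideal is an ideal.

Maps defined on $\Gamma$ are applied to words letter by letter.

\begin{lemma}\label{lem-ramsey}
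Let $\pi_1,\dots,\pi_s$ be non-injective maps on $\Gamma$. For each $i$ let $\chi_i$ be
a map with finite range on $\pi_i(\Gamma)^*$. There are $f,f'\in\Gamma^*$ such that
$\mu$ is a subsequence of $f'$ but not of $f$, and
$\chi_i(\pi_i(f))=\chi_i(\pi_i(f'))$ for all $i$.
\end{lemma}

\begin{proof}
For $c\in\Gamma$ let $S_c=(\Gamma\setminus\{c\})^*$ and choose $p_c\in K(\beta S_c)$.
The ultrafilter $p=p_1\cdots p_m$ contains the set $B=S_1\cdots S_m$. No word of $B$
has $\mu$ as a subsequence. Indeed, each of the $m$ copies of $1\,2\cdots m$ would have
to cross its own boundary between factors, and there are only $m-1$ boundaries.

Choose $q\in K(\beta(\Gamma^*))$. Then $qp$ is in this ideal too, so~(\ref{eq-K}) gives
$z$ with $qp\mu z=qp$. The ultrafilter $p'=p\mu z$ contains $\Gamma^*\mu\Gamma^*$.

Let $\pi$ be one of the $\pi_i$, and let $c$ be a letter with the same image as another
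letter. Then $\pi$ maps $S_c$ onto $\pi(\Gamma)^*$. Hence $\pi(p_c)$, and with it
$\pi(p)$, lies in $K(\beta(\pi(\Gamma)^*))$. By~(\ref{eq-K}) there is $t$ with
$\pi(p)=t\,\pi(q)\pi(p)$. Therefore
\[
\pi(p')=\pi(p)\,\pi(\mu z)=t\,\pi(qp\mu z)=t\,\pi(qp)=\pi(p).
\]
For each $i$, one fiber $A_i$ of $\chi_i$ belongs to $\pi_i(p)=\pi_i(p')$. So
$A=\bigcap_i\pi_i^{-1}(A_i)$ belongs to both $p$ and $p'$. Take $f\in A\cap B$ and
$f'\in A\cap\Gamma^*\mu\Gamma^*$.
\qed
\end{proof}

\subsection{Fooling a Formula}

\begin{theorem}\label{thm-arity}
Let $r\ge1$, and let $T$ be an ordinal $\ge\ww$ or $\mathbb R_{\ge0}$. On words indexed
by $T$ over $2^r+1$ letters, no formula of $\TL_r$ expresses the FO sentence $\Phi_r$.
Over at most $2^r$ letters, $\TL_r$ expresses every FO sentence.
\end{theorem}

\begin{proof}
For the last assertion, code the letters by $r$ Boolean formulas and take the sentence
itself as a modality.

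Now let $\phi$ be a formula of $\TL_r$ over $\Gamma$. The truth value of a subformula
at a tail position of $w_f$ does not depend on $f$. For each subformula
$\psi=\tM(\psi_1,\dots,\psi_r)$, each map $\pi:\Gamma\to\{0,1\}^r$ and each
$u=u_0\cdots u_{n-1}\in\pi(\Gamma)^*$, let $V(\psi,\pi,u)$ be the order $\{y\in T:y>0\}$
with the following labels:
\begin{itemize}
\item a tick of rank $i<n$ has label $u_i$;
\item every other head position has label $\pi(2)$;
\item a tail position is labeled by the truth values of $\psi_1,\dots,\psi_r$ there.
\end{itemize}
Put
\[
\chi_{\psi,\pi}(u)=\{\,b\in\{0,1\}^r : b\cdot V(\psi,\pi,u)\in\tM\,\}.
\]

For each subformula $\psi$ and each $f$ we define a map
$\tau_\psi^f:\Gamma\to\{0,1\}$ such that $\psi$ has truth value $\tau^f_\psi(w_f(x))$
at every head position $x$ of $w_f$. Letters and Boolean connectives are treated in the
obvious way. For $\psi=\tM(\psi_1,\dots,\psi_r)$, let
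$\pi=(\tau^f_{\psi_1},\dots,\tau^f_{\psi_r})$. By Lemma~\ref{lem-ruler}(a), the labeled
order seen from $x$ is isomorphic to $\pi(w_f(x))\cdot V(\psi,\pi,\pi(f))$. So we can
set
\begin{equation}\label{eq-tau}
\tau^f_\psi(a)=1\quad\mbox{iff}\quad \pi(a)\in\chi_{\psi,\pi}(\pi(f)).
\end{equation}

There are finitely many pairs $(\psi,\pi)$, and no $\pi$ is injective since $m>2^r$.
Apply Lemma~\ref{lem-ramsey} to all the maps $\chi_{\psi,\pi}$ to obtain $f$ and $f'$.
By~(\ref{eq-tau}) and induction, $\tau^f_\psi=\tau^{f'}_\psi$ for every subformula
$\psi$. Both $w_f$ and $w_{f'}$ begin with the letter $2$, so they agree on $\phi$. By
Lemma~\ref{lem-ruler}(b) they disagree on $\Phi_r$.
\qed
\end{proof}

On the whole real line, restricting the quantifiers of $\Phi_r$ to $[x,\infty)$ gives a
future FO formula with free variable $x$ that has no equivalent in $\TL_r$. This is the
setting of~\cite{HR}.

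\section{What the Logics Can Express}\label{sec-char}

\subsection{Below $\ww$}

Here it is enough to iterate the classical theorem for $\w$-words, which we use in the
following form~\cite[Theorem~1.1]{DG}. Let $\eta$ be a homomorphism from $A^*$ to a
finite aperiodic monoid, and let $Y\subseteq A^\w$. Suppose that, for nonempty finite
words $u_i$, membership of $u_0u_1\cdots$ in $Y$ depends only on
$\eta(u_0),\eta(u_1),\dots$ Then $Y$ is definable in LTL with ``next'' and ``until''.

\begin{lemma}\label{lem-block}
Let $h$ be an aperiodic morphism onto $M$, let $s\in M$ and $j<\w$. There is a formula
$[s]_j$ of $\LTL{\w^j}$ that holds at a position $z$ iff $h(w[z,z+\w^j))=s$, in every
word $w$ of length $\w^k$ with $j\le k\le\w$.
\end{lemma}

\begin{proof}
The formula $[s]_0$ is a disjunction of letters. For the step to $j+1$, let
$z_i=z+\w^j i$ and $t_i=h(w[z_i,z_{i+1}))$. By the theorem above, some LTL formula over
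the alphabet $M$ says that $t_0t_1\cdots$ has product $s$. We translate it by a map
$\phi\mapsto\phi^*$ that commutes with Boolean connectives. A letter $t$ becomes
$[t]_j$, ``next $\phi$'' becomes $\tX^{\w^j}\phi^*$, and ``$\phi$ until $\psi$'' becomes
\[
\psi^*\vee\bigl(\phi^*\wedge(\tX^{\w^j}\phi^*)\,\tU^{\w^{j+1}}(\tX^{\w^j}\psi^*)\bigr).
\]
We have $y+\w^j=z_{i+1}$ for all $y\in[z_i,z_{i+1})$. So, by induction, $\phi^*$ holds
at $z_i$ iff $\phi$ holds at position $i$ of $t_0t_1\cdots$.
\qed
\end{proof}

Apply this with $j=k$ to the morphism given by FO sentences of a fixed depth. Together
with Theorem~\ref{thm-arity} for $r=2$, it locates the threshold.

\begin{proposition}\label{prop-k}
Let $\alpha$ be an infinite ordinal closed under addition. Then $\LTL{\alpha}$
expresses every FO sentence, over every finite alphabet, iff $\alpha<\ww$.
\end{proposition}

In particular the control problem of~\cite{DN,Cachat}, which is posed over $\w^k$,
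already covers all first-order specifications.

\subsection{At $\ww$}

A \emph{context} is a word $C$ of length $\ww$ over $\Sigma\cup\{\Box\}$. It may have
any number of holes $\Box$. We write $C[v]$ for the result of filling every hole with
$v$. If $v$ is nonempty and short, then $C[v]$ has length $\ww$. For a set $L$ of
$\ww$-words and nonempty short words $v,v'$, write $v\sim_L v'$ if
\[
C[v]\in L\iff C[v']\in L\qquad\mbox{for every context } C.
\]

\begin{theorem}\label{thm-char}
An MSO-definable set $L$ of $\ww$-words is definable in $\LTL{\ww}$ iff there is
$k\ge1$ such that, for all nonempty short words $v$,
\begin{description}
\item[(A)] $v^{k+1}\sim_L v^k$, and
\item[(B)] $v^\w v^k\sim_L v^k$ whenever $|v|\ge\w^k$.
\end{description}
Whether such a $k$ exists is decidable from an MSO sentence for $L$.
\end{theorem}

If $L$ is FO-definable, then (A) holds for all large $k$. So (B) is exactly what
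separates $\LTL{\ww}$ from FO.

The proof is in the Appendix. Its main part computes the image of a word in the
syntactic monoid by reading longer and longer prefixes. The difficulty is to cross a
limit position $x$, which a future formula may be unable to locate. There are three
cases. If $x$ has small rank, some $\tX^{\w^j}$ reaches it. If the information computed
so far at $x$ does not recur just below $x$, an ``until'' reaches it. In the remaining
case, (B) shows that the limit can be ignored.

\section{Example}\label{sec-ex}

Let $\Sigma=\{a,b\}$, which amounts to one atomic proposition. Consider the FO property
``every limit position carries $a$''. It is the first example of a specification
in~\cite{DN,Cachat}. Over $\w^k$ it is expressed by
\[
\tG^{\w^k}(\tX^{\w}a\wedge\dots\wedge\tX^{\w^{k-1}}a).
\]
Over $\ww$ no formula expresses it. Given $k\ge1$, take $v=b\,a^{\w^k+1}$ and the
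context $\Box\,a^{\ww}$. In $v^k a^{\ww}$ each $b$ is the first letter or has an
immediate predecessor, so the property holds. In $v^\w v^k a^{\ww}$ the limit position
$\w^{k+1}$ carries $b$. Thus (B) fails for every $k$.

Limits of large rank are not an obstacle in themselves. Over $\{a,b,c\}$, the formula
$\neg b\wedge\bigl((\tX^1(\neg b\,\tU\,a))\,\tU\,b\bigr)$ says that the first $b$ exists
and is a limit of positions carrying $a$. This limit may have any rank, but it is marked
by a letter that does not occur before it.

The first property could of course be added to the logic as one unary modality.
Theorem~\ref{thm-arity} shows that no collection of such additions, of bounded arity,
reaches FO.

\section{Perspectives}

The ultrafilter argument gives no bound on the lengths of $f$ and $f'$. It would be
interesting to know how fast the smallest $\TL_r$ formula expressing $\Phi_r$ over
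$\w^k$ grows with $k$. We have not studied the complexity of the test in
Theorem~\ref{thm-char} when $L$ is given by an ordinal automaton. We also leave open the
characterization of $\LTL{\alpha}$ for $\alpha>\ww$.

\newpage
\section*{Appendix}

We prove Theorem~\ref{thm-char}. Each of (A) and (B) remains true when $k$ grows, as
one sees by replacing every hole by $\Box v$.

\paragraph{Necessity.}
Let the formula $\phi$ define $L$. Then $L$ is FO-definable~\cite[Proposition~1]{Cachat},
so (A) holds for large $k$. Choose $k$ also larger than the temporal depth of $\phi$,
and such that every superscript in $\phi$ other than $\ww$ is less than $\w^k$.

An \emph{expansion} of a word is obtained by choosing pairwise disjoint factors $a_i$ of
length $\ge\w^k$, and inserting an ordinal power of $a_i$ in front of each $a_i$. This
changes neither the prefix of length $\w^k$ nor the order in which the letters first
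appear. Consider the word of future truth values of the arguments of an operator of
$\phi$. An operator with superscript below $\w^k$ depends only on its prefix of length
$\w^k$. The operator $\tU$ depends only on the order of first appearances. So expanding
this word does not change the result.

Fix a context $C$ and a short $v$ with $|v|\ge\w^k$. Let $w=C[v^k]$ and
$w'=C[v^\w v^k]$. We claim the following for $d<k$ and each subformula of temporal depth
at most $d$. Its truth values in $w$ and $w'$ agree outside the holes. Inside hole $i$
they form words
\[
a_i^{k-d}\,b_i\ \mbox{ in } w,\qquad a_i^\w a_i^{k-d}\,b_i\ \mbox{ in } w',
\qquad\mbox{with } |a_i|=|v|.
\]
This is clear for letters, and it is preserved by Boolean connectives and by increasing
$d$. Suppose it holds for the arguments of a temporal operator, with $d+1<k$, and let
$a_i,b_i$ record their truth values jointly. View $w$ as the part of $w'$ outside the
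inserted factors $v^\w$. At a position of $w$, the future in $w'$ is an expansion of the
future in $w$, so the operator has the same value in both words. Next fix a hole $i$ and
an offset in $a_i$. From this offset in any displayed copy of $a_i$ except the last,
the future is an expansion of the future in $w$ from the same offset in the next-to-last
copy. So the operator has the same value at all these positions. This proves the claim
for $d+1$.

In particular $\phi$ has the same value at position $0$ of $w$ and $w'$, which is (B).

\paragraph{The syntactic morphism.}
Let the MSO sentence $\Psi$ define $L$, and let $n\ge1$ bound its quantifier depth. Let
$\equiv$ be agreement on MSO sentences of depth $n$. Every countable word is
$\equiv$-equivalent to a short one. This follows by induction on the length, since a
word of limit length is equivalent to $v_0v_1^\w$ for a Ramsey factorization.

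Extend $\sim_L$ to all nonempty countable words by reading ``belongs to $L$'' as
``satisfies $\Psi$''. Then $\equiv$ refines $\sim_L$, and we have:
\begin{description}
\item[(S)] If the holes of a context are filled once by words $v_i$ and once by words
$v_i'$, with $v_i\sim_L v_i'$ for each hole $i$, the two results agree on $\Psi$.
\end{description}
To see this, replace each $v_i$ and $v'_i$ by a fixed short representative of its
$\equiv$-class. Only finitely many pairs $(v_i,v_i')$ remain. Switch from $v_i$ to
$v'_i$ for one pair at a time. Each step is an instance of $\sim_L$, because filling the
other holes with finitely many nonempty short words leaves a context.

Replacing each hole of a context by two holes, or by $\w$ holes, gives a context. So by
(S), $\sim_L$ is compatible with finite concatenation and $\w$-concatenation. Its
classes, with an identity added for the empty word, form a finite monoid $M$, and the
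quotient map $h$ is a morphism.

From now on assume (A) and (B). Then $h$ is aperiodic. Let $I_0$ be the ideal of images
of words of length $\ge\w^k$. Each of its elements is the image of a short such word:
keep the first $\w^k$ letters and shorten the rest. So (B) gives
\begin{equation}\label{eq-gap}
e^\w e=e\qquad\mbox{for every idempotent } e\in I_0.
\end{equation}

We use Green's relations: $s\gR t$, $s\gL t$ and $s\gJ t$ mean $sM=tM$, $Ms=Mt$ and
$MsM=MtM$. The following facts are standard~\cite{PP}.
\begin{itemize}
\item If $st\gJ s$ then $st\gR s$. If $st\gJ t$ then $st\gL t$.
\item As $M$ is aperiodic, an $\mathcal R$-class and an $\mathcal L$-class share at most
one element.
\item Idempotents $e\gJ e'$ can be written $e=ab$ and $e'=ba$, with $a=ea=ae'$.
\end{itemize}
In the last situation $e^\w=a\,e'^{\,\w}$ and $e'^{\,\w}=b\,e^\w$, so
$e^\w\gL e'^{\,\w}$. Also, (\ref{eq-gap}) and $e\,e^\w=e^\w$ give $e^\w\gR e$ for
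idempotents $e\in I_0$.

\paragraph{Definable maps.}
We evaluate formulas of $\LTL{\ww}$ on all words $w$ with $|w|\le\ww$, padding short
words to length $\ww$ with a new letter $\$$. A map from pairs $(w,z)$ with $z<|w|$ to a
finite set is \emph{definable} if each of its values is characterized by a formula
evaluated at $z$. If $h$ erases $\$$, it remains an aperiodic morphism. So by
Lemma~\ref{lem-block}, the map $z\mapsto h(w[z,\min(z+\w^j,|w|)))$ is definable for each
$j$.

Formulas can be relativized. Let $\ell$ be a formula that holds at all padding
positions. Let $x$ be the first position after $z$ where $\ell$ holds, or $|w|$ if there
is none. For each $\phi$ there is a formula $\phi^\ell$ that holds at $z<|w|$ iff $\phi$
holds at the start of the padded word $w[z,x)$. Letters, Boolean connectives and the
superscript $0$ are immediate. Let $c_\phi$ be the truth value of $\phi$ on $\$^{\ww}$.
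For $\gamma=1+\delta$ put
\begin{align*}
(\tX^\gamma\phi)^\ell&=(N\wedge\tX^\gamma\phi^\ell)\vee(\neg N\wedge c_\phi),
\qquad\mbox{where } N=\tX^1\tG^{\delta+1}\neg\ell,\\
(\phi\,\tU^\gamma\psi)^\ell&=\psi^\ell\vee\Bigl(\phi^\ell\wedge\tX^1\bigl(
(\neg\ell\wedge\phi^\ell)\,\tU^{\delta}
((\neg\ell\wedge\psi^\ell)\vee(\ell\wedge c_\psi))\bigr)\Bigr).
\end{align*}

The core of the proof is the following statement.

\begin{proposition}\label{prop-suffix}
The map $z\mapsto h(w[z,|w|))$ is definable.
\end{proposition}

\paragraph{Windows.}
Let $I\subseteq I_0$ be an ideal, possibly empty. A \emph{window for $I$} assigns to each
$w$ and $z<|w|$ an ordinal $g(z)$ with $z<g(z)\le|w|$. Writing $\rho(z)=h(w[z,g(z)))$, we
require:
\begin{description}
\item[(W1)] $g$ is nondecreasing;
\item[(W2)] $\rho(z)\in I$ or $g(z)=|w|$;
\item[(W3)] the \emph{label} of $z$, which consists of $\rho(z)$ and the truth value of
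$g(z)=|w|$, is definable.
\end{description}
We also put $g(|w|)=|w|$ and $\rho(|w|)=1$, and give $|w|$ a label of its own.

The rule $g(z)=\min(z+\w^k,|w|)$ is a window for $I_0$. A window for $\emptyset$ proves
Proposition~\ref{prop-suffix}. So let $g$ be a window for $I\ne\emptyset$, and let $J$ be
a $\mathcal J$-class that is maximal among those in $I$. It suffices to construct a
window for the ideal $I\setminus J$.

Call $z$ \emph{active} if $g(z)<|w|$ and $\rho(z)\in J$. For $z\le x\le|w|$ put
\[
\sigma(z,x)=h(w[z,g(x)))=h(w[z,x))\,\rho(x).
\]
The \emph{break} $b(z)$ of an active $z$ is the least $x>z$ such that $x$ is inactive or
$\sigma(z,x)\notin J$. It exists because $|w|$ is inactive. Define $g'(z)=g(b(z))$ for
active $z$, and $g'(z)=g(z)$ otherwise.

\begin{lemma}\label{lem-transport}
Let $z$ be active and $z\le y<b(z)$. Then $\sigma(z,y)$ is the unique element that is
$\mathcal R$-equivalent to $\rho(z)$ and $\mathcal L$-equivalent to $\rho(y)$, and
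$b(y)=b(z)$. For $x\ge y$, the element $\sigma(z,x)$ is determined by $\rho(z)$,
$\rho(y)$ and $\sigma(y,x)$.
\end{lemma}

\begin{proof}
By (W1), $\sigma(z,y)\in\rho(z)M\cap M\rho(y)$. The elements $\sigma(z,y)$, $\rho(z)$ and
$\rho(y)$ all lie in $J$, which gives the first assertion. For $x\ge y$ let
$t=h(w[g(y),g(x)))$. Then $\sigma(z,x)=\sigma(z,y)t$ and $\sigma(y,x)=\rho(y)t$. These
are $\mathcal L$-equivalent, so $b(y)=b(z)$. Finally $\sigma(z,x)=s\,\sigma(y,x)$ for any
$s$ with $s\rho(y)=\sigma(z,y)$.
\qed
\end{proof}

We check (W1) for $g'$. Let $z<y$. If $z$ is active and $y<b(z)$, then $g'(z)=g'(y)$.
Otherwise $g'(z)\le g(y)\le g'(y)$.

Condition (W2) for $g'$ and $I\setminus J$ is clear at inactive positions. Let $z$ be
active with $g'(z)<|w|$. The new value $\sigma(z,b(z))$ lies in $\rho(z)M\subseteq I$. If
$b(z)$ is active, this value is outside $J$ by the definition of the break. If $b(z)$ is
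inactive, it is a multiple of $\rho(b(z))\in I\setminus J$. It remains to prove (W3).

\paragraph{Jumps.}
We look for the break with the following finitely many \emph{jumps}:
\begin{itemize}
\item for $0\le j\le k$, the map $\kappa_j(z)=\min(z+\w^j,|w|)$;
\item for each label $\ell$, the map $\kappa_\ell$ that sends $z$ to the least $x>z$ with
label $\ell$, or to $|w|$ if there is none.
\end{itemize}
Each jump $\kappa$ is constant on $[z,\kappa(z))$. The label of $\kappa(z)$ is definable,
and so is the statement that a given formula holds throughout $[z,\kappa(z))$. For this,
use $\tX^{\w^j}$ and $\tG^{\w^j}$ in the first case, and $\tX^1$ and $\tU$ in the second.
The comparison $\kappa'(z)<\kappa(z)$ of two jumps is definable too. It depends only on
the order in which the labels first appear after $z$, and on which labels or padding
letters occur in the intervals $(z,z+\w^j)$ and at the positions $z+\w^j$.

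\begin{lemma}\label{lem-value}
For each jump $\kappa$ there is a definable map $s_\kappa$ into $M$ such that
$s_\kappa(z)=\sigma(z,\kappa(z))$ whenever $z$ is active and $\kappa(z)\le b(z)$.
\end{lemma}

\begin{proof}
Let $z$ be active, $x=\kappa(z)\le b(z)$ and $v=w[z,x)$. The value $\rho(x)$ is
definable. If $\kappa=\kappa_j$, so is $h(v)$, and we are done.

Let $\kappa=\kappa_\ell$. Apply the window for $I$ to the word $v$ on its own. By
relativization the resulting labels are definable in $w$. So a formula can tell which of
the following two cases occurs.

Suppose that the window of some position of $v$ reaches the end of $v$. Let
$y\in[z,x)$ be the first such position. An ``until'' reads $\rho(y)$ and $h(w[y,x))$
there. This gives $\sigma(y,x)$, and Lemma~\ref{lem-transport} gives $\sigma(z,x)$.

Otherwise every position of $v$ starts a factor that has its image in $I$ and ends
strictly before the end of $v$. Then $v$ has limit length, and in a Ramsey factorization
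$v_0v_1\cdots$ the idempotent $e$ lies in $I$. Put $p=h(v_0v_1)$ and $y=z+|v_0v_1|$, so
that $p=pe$ and $h(v)=p\,e^\w$. We have $\sigma(z,y)=p\rho(y)\in J$. As $J$ is maximal in
$I$, both $p$ and $e$ lie in $J$, and $p\gR\sigma(z,y)\gR\rho(z)$. By~(\ref{eq-gap}),
$h(v)e=p$, so $h(v)\gR p\gR\rho(z)$. Since $e^\w\gR e$, both $e^\w$ and $h(v)$ lie in
$J$, so $h(v)\gL e^\w$. The $\mathcal L$-class of $e^\w$ is the same for all idempotents
of $J$. Hence $\rho(z)$ determines $h(v)$, and we obtain $\sigma(z,x)=h(v)\rho(x)$.

At positions that do not satisfy the hypothesis we apply the same rules, with a fixed
default value whenever they give no answer.
\qed
\end{proof}

\begin{lemma}\label{lem-catch}
For every active $z$ there are $y\in[z,b(z))$ and a jump $\kappa$ with $\kappa(y)=b(z)$.
\end{lemma}

\begin{proof}
Let $x=b(z)$ and let $\ell$ be its label. If $x$ is a successor, use $\kappa_0$. If $x$
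is a limit and $\ell$ does not occur cofinally below $x$, use $\kappa_\ell$.

In the remaining case $x$ is active, since its label is that of an active position. By
Ramsey's theorem there are positions $z\le y_0<y_1<\cdots$ with label $\ell$ and
supremum $x$, such that all $h(w[y_i,y_{i+1}))$ equal one idempotent $e$. Let
$s=\rho(x)$. Lemma~\ref{lem-transport} gives $es=\sigma(y_0,y_1)=s$. If $e$ were in
$I_0$, then by~(\ref{eq-gap})
\[
\sigma(y_0,x)=e^\w s=e^\w es=es=s\in J,
\]
contradicting $b(y_0)=x$. So all the factors $w[y_i,y_{i+1})$ are shorter than $\w^k$,
and $x\le y_0+\w^k$. Hence $x=y+\w^j$ for some $y\in[y_0,x)$ and $j\le k$.
\qed
\end{proof}

\paragraph{Locating the break.}
Call a pair $(y,\kappa)$ an \emph{alarm} if $y$ is active and either $\kappa(y)$ is
inactive or $s_\kappa(y)\notin J$. This is definable. If $y$ is active and
$\kappa(y)\le b(y)$, then by Lemma~\ref{lem-value} the pair is an alarm iff
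$\kappa(y)=b(y)$.

We claim that an active $y$ satisfies $\kappa(y)=b(y)$ iff $(y,\kappa)$ is an alarm and
there is no alarm $(y',\kappa')$ with
\[
y\le y'<\kappa(y)\quad\mbox{and}\quad\kappa'(y')<\kappa(y').
\]
If $\kappa(y)<b(y)$, then $(y,\kappa)$ is not an alarm. If $\kappa(y)=b(y)$, it is an
alarm, and every pair as displayed has $\kappa'(y')<b(y')$ and is not an alarm. If
$\kappa(y)>b(y)$, Lemma~\ref{lem-catch} provides $y'\in[y,b(y))$ and $\kappa'$ with
$\kappa'(y')=b(y')<\kappa(y')$, and this pair is an alarm. The claim follows, so the
condition $\kappa(y)=b(y)$ is definable.

Now let $z$ be active. Let $y\ge z$ be the first active position at which
$\kappa(y)=b(y)$ for some jump $\kappa$. By Lemma~\ref{lem-catch}, $y<b(z)$, so
$b(y)=b(z)$. An ``until'' reads at $y$ the values $\rho(y)$ and
$s_\kappa(y)=\sigma(y,b(z))$, and the label of $b(z)$. This label tells whether
$g'(z)=|w|$. Lemma~\ref{lem-transport} gives $\sigma(z,b(z))=h(w[z,g'(z)))$. This proves
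(W3) for $g'$, and with it Proposition~\ref{prop-suffix}.

\paragraph{Sufficiency.}
A word $w$ of length $\ww$ has a Ramsey factorization $u_0u_1\cdots$. After grouping
factors we may assume that $h(u_0)=s$, that $h(u_i)=e$ is idempotent for $i\ge1$, that
$se=s$, and that $|u_i|\ge\w^i$. Call such an $(s,e)$ a \emph{pair of $w$}. Note that
$e\in I_0$.

Two words with a common pair agree on $L$. Indeed, first exchange the factors of even
index and then those of odd index. In both steps the factors that are kept make a
context of length $\ww$, so (S) applies.

Next let $w,w'$ have pairs $(s,e)$ and $(s',e')$ with $h(w)=h(w')$ and $e\gJ e'$. Write
$e=ab$ and $e'=ba$ with $a=ea=ae'$. By~(\ref{eq-gap}),
\[
s'=s'e'^{\,\w}e'=s\,e^\w e'=s\,a\,e'^{\,\w}e'=sa.
\]
Let $\bar a,\bar b$ be short words with images $a,b$. The word
\[
u_0\,(u_1\bar a\bar b)\,(u_2\bar a\bar b)\cdots
=(u_0u_1\bar a)\,(\bar bu_2\bar a)\,(\bar bu_3\bar a)\cdots
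\]
has length $\ww$ and has both pairs. So $w$ and $w'$ agree on $L$.

Thus membership of $w$ in $L$ depends only on $h(w)$ and the $\mathcal J$-class of $e$.
For $z\ge|u_0|$ we have $h(w[z,\ww))\gL e^\w\gR e$. Let $\langle t\rangle$ be the formula
of Proposition~\ref{prop-suffix} for the value $t$, with $\$$ replaced by ``false''. Then
$L$ is defined by a disjunction of formulas
\[
\langle t\rangle\wedge\tF\,\tG\bigvee_{t'\in J}\langle t'\rangle,
\]
where $t\in M$ and $J$ is a $\mathcal J$-class.

\paragraph{Decidability.}
We no longer assume (A) and (B). Let $N$ be the number of $\equiv$-classes of countable
words. These classes, with their product and $\w$-power, can be computed~\cite{Shelah}.
Let $T_j$ be the set of classes of words of length $\ge\w^j$. By Ramsey's theorem,
\[
T_{j+1}=\{\,s\,t^\w u : s,t\in T_j,\ u\mbox{ any class}\,\}.
\]
So the decreasing sequence $(T_j)$ is computable, and it is constant from $j=N$ on.

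Suppose that (A) and (B) hold for some $k$, which we may take $\ge N$. Then (A) holds for
$N$, because $|M|\le N$. A word $v$ of length $\ge\w^N$ is $\equiv$-equivalent to a short
word of length $\ge\w^k$. Hence
$v^\w v^N\sim_L v^\w v^k\sim_L v^k\sim_L v^N$, and (B) holds for $N$ too.

It is therefore enough to test $k=N$. This amounts to finitely many tests of $\sim_L$
between $\equiv$-classes. By the effective composition theorem for ordered
sums~\cite{Shelah}, one can compute an MSO sentence over $\Sigma\cup\{\Box\}$ that
defines the contexts distinguishing two given classes. Its satisfiability over $\ww$ is
decidable~\cite{Buchi}. This completes the proof of Theorem~\ref{thm-char}.
\qed

\end{document}
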